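# A Short Averaging Proof of the Corrected Sahu–Wong–Yao Theorem on the Hybrid Steepest-Descent Method

Claude

*Autonomous unpublished manuscript*

Sahu, Wong, and Yao (2011) stated a strong convergence theorem for a hybrid steepest-descent method driven by nearly nonexpansive mappings $T_n$ with pointwise limit $T$. The setting is a closed convex set with the fixed-point property in a reflexive Banach space with a uniformly Gâteaux-differentiable norm. The statement is false as printed. Its proof tacitly assumes that the solution of the variational inequality over the fixed points of $T$ is fixed by every $T_n$. With this assumption made explicit, we prove the theorem using one weighted average of the iterates. The proof needs no implicit path, asymptotic regularity, or Banach limit. It also shows that the original condition on the deviations between consecutive mappings can be deleted.

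## 1. Introduction

Let $C$ be a nonempty closed convex set in a real smooth Banach space $X$ with normalized duality mapping $J$. We write $F[T]$ for the set of fixed points of a mapping $T$.

*Problem 1.1* (VIP$(\mathcal F,C)$ over $D$). Given $\mathcal F:C\to X$ and a nonempty set $D\subseteq C$, find $x^*\in D$ with

$$\langle \mathcal Fx^*,J(v-x^*)\rangle\ge 0\quad\forall v\in D. \tag{1.1}$$

Yamada's hybrid steepest-descent method [1] treats this problem in Hilbert space when $D$ is the fixed point set of a nonexpansive mapping. Sahu, Wong, and Yao [2] studied the Banach space version

$$x_{n+1}=T_n[x_n-\alpha_n\mathcal Fx_n], \tag{1.2}$$

in which the $T_n$ are nearly nonexpansive and converge pointwise to $T$. Their main result, [2, Theorem 4.2], asserts strong convergence to the solution over $\Omega:=\bigcap_nF[T_n]$.

That assertion needs a correction. The proof in [2] constructs the solution $x^*$ over $F[T]$ and then uses $T_nx^*=x^*$ in its formulas (4.4) and (4.20). The hypotheses give only $\Omega\subseteq F[T]$, and Example 5.1 shows that the conclusion can fail on the real line. We therefore assume what that proof uses, namely $x^*\in\Omega$. This holds in particular when $F[T]=\Omega$, as in all the applications in [2, Section 5].

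For $\mathcal Fx=x-u$, the points $x_n-\alpha_n\mathcal Fx_n$ follow Halpern's iteration [3], studied in Hilbert space by Wittmann [4]. Banach space results were obtained by Shioji and Takahashi [5], by Xu [6], and, for sequences of mappings, by Aoyama et al. [7]. Chancelier [8] gave a unified treatment with shorter proofs. The proofs known to us for the present class of spaces, including that of [2], have four parts:

1. prove or quote Reich's theorem [9], or a variant, on the convergence of an implicitly defined path to $x^*$;
2. prove asymptotic regularity, $\|x_n-Tx_n\|\to0$;
3. compare the iterates with the path to obtain $\limsup_n\langle\mathcal Fx^*,J(x^*-x_n)\rangle\le0$;
4. conclude from a recursive inequality.

Suzuki [10] and Aoyama and Kimura [11] reduce viscosity and hybrid steepest-descent schemes to Halpern's iteration. Their reductions take the convergence of Halpern's iteration as an input.

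*Question 1.2.* Can the convergence of (1.2) be proved from the iterates alone?

We show that it can. Summing the recursive inequality bounds $\|x_{n+1}-q\|^2$, for every $q\in\Omega$, by a weighted mean over the earlier iterates. The step-size conditions make this mean asymptotically shift invariant, so the mean squared distance to the iterates is minimized at a fixed point $p$ of $T$. When $F[T]=\Omega$, the bound with $q=p$ gives a subsequence converging to $p$. The same bound with arbitrary $q$ then shows that $p$ solves (1.1).

The ingredients are classical. Minimizing an asymptotic squared distance is the usual way of proving Reich's theorem; see Takahashi and Ueda [12], and see [13] for Morales's version with upper limits. The criterion for shift invariance goes back to Lorentz [14], and invariant means were applied to Halpern's iteration in [5]. Averaging as a substitute for asymptotic regularity is familiar from Baillon's ergodic theorem [15]. What we have not found in earlier work is the use of the recursion's own weights in the minimization, which makes the path unnecessary.

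Section 2 collects the tools, and Section 3 proves the corrected theorem. Section 4 gives two applications, and Section 5 gives the counterexample.

## 2. Preliminaries and Notations

### 2.1. The Space

Throughout the paper we assume the following.

**(A1)** $X$ is a real reflexive Banach space with a uniformly Gâteaux-differentiable norm, and $C\subseteq X$ is nonempty, closed, and convex. Either $C$ has the fixed-point property or $X$ is strictly convex.

As in [2], the *fixed-point property* means that each nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point. The strictly convex alternative is the setting of [2, Corollary 4.3].

The functional $Jx\in X^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Since $2\langle x+h,Jx\rangle\le\|x+h\|^2+\|x\|^2$, we have

$$\|x+h\|^2\ge\|x\|^2+2\langle h,Jx\rangle\quad\forall x,h\in X. \tag{2.1}$$

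We use two textbook consequences of (A1); see [16].

*Fact 2.1.* For each $h\in X$, the function $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets.

*Fact 2.2.* A continuous convex function $\varphi$ on a nonempty closed convex subset of $X$ attains its minimum if it is coercive, that is, if $\varphi(z)\to\infty$ as $\|z\|\to\infty$.

*Proposition 2.3.* Let $T:C\to C$ be nonexpansive with $F[T]\ne\emptyset$, and let $D\subseteq C$ be nonempty, closed, convex, and $T$-invariant. If $\varphi:D\to\mathbb R$ is continuous, convex, and coercive, and $\varphi\circ T\le\varphi$, then some minimizer of $\varphi$ is fixed by $T$.

*Proof.* The minimizers form a nonempty bounded closed convex $T$-invariant set. This suffices if $C$ has the fixed-point property. If $X$ is strictly convex, take $v\in F[T]$ and let $u$ be the unique minimizer nearest to $v$. Then $\|Tu-v\|\le\|u-v\|$ forces $Tu=u$. □

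### 2.2. The Operator

**(A2)** $(I-\tau\mathcal F)(C)\subseteq C$ for every $\tau\in(0,1)$, and $\mathcal F$ is $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive over $C$, where $\delta,\lambda>0$ and $\lambda+\delta>1$.

With $f:=I-\mathcal F$, strict pseudocontractivity and strong accretivity are, respectively, the two inequalities

$$\lambda\|fx-fy\|^2\le\langle fx-fy,J(x-y)\rangle\le(1-\delta)\|x-y\|^2\quad\forall x,y\in C.$$

Fix $c\in(0,1)$ with $(1-c)^2\ge(1-\delta)/\lambda$. Then $f$ is $(1-c)$-Lipschitzian, an observation also made in [2]. Consequently $\mathcal F$ is $2$-Lipschitzian and

$$\langle\mathcal Fx-\mathcal Fy,J(x-y)\rangle\ge c\|x-y\|^2\quad\forall x,y\in C. \tag{2.2}$$

Moreover, $I-\tau\mathcal F=(1-\tau)I+\tau f$ is a $(1-c\tau)$-Lipschitzian self-mapping of $C$ for $\tau\in(0,1]$. The case $\tau=1$ uses the closedness of $C$.

Problem 1.1 has at most one solution over any $D$. Indeed, adding the inequalities (1.1) for two solutions $x,y$ makes the left side of (2.2) nonpositive.

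### 2.3. Weighted Means

The step sizes $\alpha_n\in(0,1]$ satisfy the same condition as in [2].

**(C1)** $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and either $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_n/\alpha_{n+1}\to1$.

Put

$$W_0:=1,\qquad W_n:=\frac{W_{n-1}}{1-c\alpha_n},\qquad w_n:=W_n-W_{n-1}=c\alpha_nW_n.$$

For a real sequence $\{s_k\}$, define

$$M_n(s_k):=\frac1{W_n}\sum_{k=1}^nw_ks_k.$$

The index being averaged is always $k$.

*Proposition 2.4.* Assume (C1).

(a) If $s_k\to s$, then $M_n(s_k)\to s$.

(b) If $\{s_k\}$ is bounded, then $M_n(s_{k+1})-M_n(s_k)\to0$.

*Proof.* (a) We have $W_n\ge1+c\sum_{k\le n}\alpha_k\to\infty$. The positive weights $w_k/W_n$ thus have sum $1-1/W_n\to1$, while the contribution of any fixed initial segment tends to zero.

(b) Summation by parts gives

$$M_n(s_{k+1}-s_k)=c\alpha_ns_{n+1}-\frac{w_1s_1}{W_n}-\frac1{W_n}\sum_{k=2}^n(w_k-w_{k-1})s_k.$$

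The first two terms tend to zero. Since $w_k-w_{k-1}=c\alpha_kw_k+c(\alpha_k-\alpha_{k-1})W_{k-1}$,

$$\frac1{W_n}\sum_{k=2}^n|w_k-w_{k-1}|\le M_n(c\alpha_k)+\sum_{k=2}^nc|\alpha_k-\alpha_{k-1}|\frac{W_k}{W_n}.$$

Here $M_n(c\alpha_k)\to0$ by (a). Under the first alternative in (C1), the last sum tends to zero by dominated convergence. Under the second, write it as $W_n^{-1}\sum_{k=2}^nw_k|1-\alpha_{k-1}/\alpha_k|$ and apply (a). □

## 3. Convergence of the Generalized Hybrid Steepest-Descent Algorithm

The mappings satisfy the following assumption.

**(A3)** The mappings $T_n:C\to C$ are nearly nonexpansive: there are numbers $a_n\ge0$ with $a_n\to0$ and

$$\|T_nx-T_ny\|\le\|x-y\|+a_n\quad\forall x,y\in C.$$

The set $\Omega=\bigcap_nF[T_n]$ is nonempty, and $Tz:=\lim_nT_nz$ exists for every $z\in C$.

It follows that $T:C\to C$ is nonexpansive and $\Omega\subseteq F[T]$.

*Algorithm 3.1* ([2]). Choose $x_1\in C$ and set

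$$y_n=x_n-\alpha_n\mathcal Fx_n,\qquad x_{n+1}=T_ny_n\quad\forall n\in\mathbb N.$$

Two further conditions appear in [2]. We keep their labels, but (C2) will not be used.

**(C2)** For every bounded $B\subseteq C$, the numbers $\sup_{x\in B}\|T_{n+1}x-T_nx\|$ are summable or are $o(\alpha_{n+1})$.

**(C3)** $a_n/\alpha_n\to0$.

We first treat the case $F[T]=\Omega$. Theorem 3.3 then gives the full corrected statement.

**Theorem 3.2.** *Assume (A1)–(A3), (C1), (C3), and $F[T]=\Omega$. Then VIP$(\mathcal F,C)$ over $\Omega$ has exactly one solution, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to it.*

*Proof.* *Step 1. The sequences $\{x_n\}$ and $\{y_n\}$ are bounded, and $\|y_n-x_n\|\to0$.*

Take $q\in\Omega$ and put $K:=\|\mathcal Fq\|+\sup_na_n/\alpha_n$. Then

$$\|x_{n+1}-q\|\le\|y_n-q\|+a_n\le(1-c\alpha_n)\|x_n-q\|+\alpha_nK\le\max\{\|x_n-q\|,K/c\}.$$

So $\{x_n\}$ and $\{\mathcal Fx_n\}$ are bounded, and $\|y_n-x_n\|=\alpha_n\|\mathcal Fx_n\|\to0$.

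*Step 2. For every $q\in\Omega$,*

$$\|x_{n+1}-q\|^2\le M_n\big(g_q(y_k)\big)+o(1),\quad\text{where}\quad g_q(y):=\|y-q\|^2-\frac2c\langle\mathcal Fy,J(y-q)\rangle. \tag{3.1}$$

By (A3) and (2.1),

$$\begin{aligned}\|x_{k+1}-q\|^2&\le\|y_k-q\|^2+O(a_k)\\&\le\|x_k-q\|^2-2\alpha_k\langle\mathcal Fx_k,J(y_k-q)\rangle+O(a_k).\end{aligned}$$

Step 1 gives $\|\mathcal Fx_k-\mathcal Fy_k\|\to0$ and $\|x_k-q\|^2-\|y_k-q\|^2\to0$. Together with (C3), this yields

$$\|x_{k+1}-q\|^2\le(1-c\alpha_k)\|x_k-q\|^2+c\alpha_k\big(g_q(y_k)+\varepsilon_k\big),\qquad\varepsilon_k\to0.$$

Multiply by $W_k$ and sum over $k\le n$. Since $W_k(1-c\alpha_k)=W_{k-1}$, the sum telescopes, and

$$\|x_{n+1}-q\|^2\le\frac{\|x_1-q\|^2}{W_n}+M_n\big(g_q(y_k)\big)+M_n(\varepsilon_k).$$

Proposition 2.4(a) gives (3.1).

Now fix an infinite set $N\subseteq\mathbb N$ and define

$$\varphi(z):=\limsup_{n\in N}M_n\big(\|y_k-z\|^2\big),\qquad z\in C.$$

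*Step 3. The function $\varphi$ has a minimizer $p\in\Omega$.*

Since $\{y_k\}$ is bounded, the convex function $\varphi$ is coercive and is Lipschitzian on bounded sets. For fixed $z\in C$,

$$\|y_{k+1}-Tz\|\le\|y_{k+1}-x_{k+1}\|+\|T_ky_k-T_kz\|+\|T_kz-Tz\|\le\|y_k-z\|+o(1).$$

Squaring and using both parts of Proposition 2.4, we get

$$M_n\big(\|y_k-Tz\|^2\big)=M_n\big(\|y_{k+1}-Tz\|^2\big)+o(1)\le M_n\big(\|y_k-z\|^2\big)+o(1).$$

Thus $\varphi\circ T\le\varphi$, and Proposition 2.3 gives a minimizer $p\in F[T]=\Omega$. In particular,

$$\varphi(p)\le\varphi(p_t)\quad\forall t\in(0,1),\qquad\text{where }p_t:=p-t\mathcal Fp\in C. \tag{3.2}$$

*Step 4. If $p\in\Omega$ satisfies (3.2), then along some infinite set $N'\subseteq N$,*

$$x_{n+1}\to p\quad\text{and}\quad M_n\big(\|y_k-p\|^2\big)\to0. \tag{3.3}$$

Set

$$b_n:=M_n\big(\langle-\mathcal Fp,J(y_k-p)\rangle\big),\qquad\omega(t):=\sup_k\big|\langle\mathcal Fp,J(y_k-p_t)-J(y_k-p)\rangle\big|.$$

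By Fact 2.1, $\omega(t)\to0$ as $t\to0^+$. By (2.1),

$$\|y_k-p\|^2\ge\|y_k-p_t\|^2+2t\langle-\mathcal Fp,J(y_k-p_t)\rangle.$$

Averaging and taking the upper limit along $N$ gives

$$\varphi(p)\ge\varphi(p_t)+2t\Big(\liminf_{n\in N}b_n-\omega(t)\Big).$$

By (3.2), $\liminf_{n\in N}b_n\le\omega(t)$ for every $t\in(0,1)$. Hence $\liminf_{n\in N}b_n\le0$.

On the other hand, (2.2) gives $g_p(y)\le-\|y-p\|^2+\frac2c\langle-\mathcal Fp,J(y-p)\rangle$ for $y\in C$. So (3.1) with $q=p$ implies

$$\|x_{n+1}-p\|^2+M_n\big(\|y_k-p\|^2\big)\le\frac2c\,b_n+o(1).$$

Both terms on the left are nonnegative, and (3.3) follows.

*Step 5. The point $p$ solves the variational inequality, and $x_n\to p$.*

Let $q\in\Omega$ and $\varepsilon>0$. The function $g_q$ is bounded on $\{y_k\}$. It is continuous at $p$, by Fact 2.1 and the continuity of $\mathcal F$. Hence there is $K_\varepsilon\ge0$ with

$$g_q(y_k)\le g_q(p)+\varepsilon+K_\varepsilon\|y_k-p\|^2\quad\forall k\in\mathbb N.$$

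Insert this in (3.1), let $n\to\infty$ in $N'$, and then let $\varepsilon\to0$. By (3.3), we obtain $\|p-q\|^2\le g_q(p)$, that is,

$$\langle\mathcal Fp,J(q-p)\rangle\ge0.$$

So $p$ is a solution over $\Omega$. By uniqueness, it does not depend on $N$. Every subsequence of $\{x_{n+1}\}$ therefore has a further subsequence converging to this one point, and so $x_n\to p$. □

**Theorem 3.3.** *Assume (A1)–(A3), (C1), and (C3). Then VIP$(\mathcal F,C)$ over $F[T]$ has exactly one solution $x^*$. If $x^*\in\Omega$, then $x^*$ is also the unique solution over $\Omega$, and the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to $x^*$.*

*Proof.* Theorem 3.2 for the constant sequence $T,T,\dots$ gives the existence and uniqueness of $x^*$. Suppose $p:=x^*\in\Omega$. It is the solution over $\Omega$ because $\Omega\subseteq F[T]$.

Fix $N$ and define $\varphi$ as above. Steps 1, 2, and 4 and the inequality $\varphi\circ T\le\varphi$ did not use $F[T]=\Omega$. Since $N$ is arbitrary, it suffices to verify (3.2) for this $p$.

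Fix $t\in(0,1)$. The set $D:=\{z\in C:\varphi(z)\le\varphi(p_t)\}$ is closed, convex, and $T$-invariant, and it contains $p_t$. Proposition 2.3, applied to $z\mapsto\|z-p\|$ on $D$, gives a point $v\in F[T]$ that is nearest to $p$ in $D$. The right derivative of $s\mapsto\frac12\|v+s(p_t-v)-p\|^2$ at $0$ is therefore nonnegative:

$$0\le\langle p_t-v,J(v-p)\rangle=-\|v-p\|^2-t\langle\mathcal Fp,J(v-p)\rangle\le-\|v-p\|^2.$$

The last inequality is (1.1) over $F[T]$. Thus $p=v\in D$, which is (3.2). □

*Remark 3.4.* Suppose $T_n=T$ for all large $n$. Theorem 3.2, applied to a tail of the sequence, gives $x_n\to x^*$. For such sequences, the added assumption $x^*\in\Omega$ is thus necessary as well as sufficient for the conclusion of [2, Theorem 4.2].

## 4. Applications

### 4.1. Common Fixed Points of Nonexpansive Mappings

**Theorem 4.1.** *Assume (A1) with $X$ strictly convex, (A2), and (C1). Let $S_k:C\to C$, $k\in\mathbb N$, be nonexpansive mappings with a common fixed point. Let $\beta_{n,k}\ge0$ satisfy $\sum_{k=1}^n\beta_{n,k}=1$ and $\beta_{n,k}\to\beta_k>0$ as $n\to\infty$, where $\sum_k\beta_k=1$. Then Algorithm 3.1 with $T_n=\sum_{k=1}^n\beta_{n,k}S_k$ converges strongly to the unique solution of VIP$(\mathcal F,C)$ over $\bigcap_kF[S_k]$.*

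*Proof.* Put $\beta_{n,k}=0$ for $k>n$. Dominated convergence gives

$$\sum_k|\beta_{n,k}-\beta_k|=2\sum_k(\beta_k-\beta_{n,k})^+\to0.$$

Each sequence $\{S_kz\}$ is bounded, so $T_n\to T:=\sum_k\beta_kS_k$ pointwise. Bruck [17, Lemma 3] proved that, in a strictly convex space, such a combination with positive coefficients satisfies $F[T]=\bigcap_kF[S_k]$. As $\bigcap_kF[S_k]\subseteq\Omega\subseteq F[T]$, Theorem 3.2 applies. □

This contains [2, Theorem 5.2], whose summability hypothesis makes the rows $(\beta_{n,k})_k$ converge in $\ell_1$.

### 4.2. Zeros of Accretive Operators

**Theorem 4.2.** *Assume (A1), (A2), and (C1). Let $A\subset X\times X$ be accretive, with $A^{-1}0\ne\emptyset$ and $\overline{D(A)}\subseteq C\subseteq\bigcap_{t>0}R(I+tA)$. If $r_n>0$ and $r_n\to r\in(0,\infty)$, then Algorithm 3.1 with $T_n=J^A_{r_n}:=(I+r_nA)^{-1}$ converges strongly to the unique solution of VIP$(\mathcal F,C)$ over $A^{-1}0$.*

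*Proof.* The resolvents are nonexpansive self-mappings of $C$ with fixed point set $A^{-1}0$, and they satisfy

$$\|J^A_rz-J^A_{r_n}z\|\le\frac{|r-r_n|}{r}\|z-J^A_rz\|\quad\forall z\in C;$$

see [16]. Apply Theorem 3.2 with $T=J^A_r$. □

Thus the condition $\sum_n|r_{n+1}-r_n|<\infty$ in [2, Theorem 5.4] can be relaxed to convergence of $\{r_n\}$. For the Halpern-type scheme in uniformly convex spaces, still weaker parameter conditions are known [18].

## 5. A Counterexample to the Uncorrected Statement

*Example 5.1.* Take $X=C=\mathbb R$ and

$$\mathcal Fx=x-1,\qquad T_nx=\frac{n}{n+1}\,x,\qquad\alpha_n=\frac1n,\qquad a_n=0.$$

Then (A2) holds with $\delta=\lambda=3/4$, and (A3) holds with $T=I$ and $\Omega=\{0\}$. Conditions (A1), (C1), and (C3) are clear. Condition (C2) holds because $|T_{n+1}x-T_nx|=|x|/((n+1)(n+2))$.

All hypotheses of [2, Theorem 4.2 and Corollary 4.3] are satisfied, and those statements predict $x_n\to0$. However,

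$$x_{n+1}=\frac{(n-1)x_n+1}{n+1},$$

so $x_n=1/2$ for every $n\ge2$. The solution over $F[T]=\mathbb R$ is $1$. Hence replacing $\Omega$ by $F[T]$ in the conclusion would not repair the statement either.

## 6. Concluding Remarks

(I) Theorem 3.3 covers all the spaces, operators, errors $a_n$, and step sizes of [2, Theorem 4.2]. Its only additional hypothesis is the one used tacitly in the original proof. The only quoted results on which it depends are Facts 2.1 and 2.2.

(II) Of the four parts listed in the introduction, the implicit path and its comparison with the iterates have disappeared. Asymptotic regularity is replaced by a scalar summation by parts. The recursion is summed as in the usual proof of [6, Lemma 2.5], and the resulting inequality (3.1) yields both the existence of the solution and convergence to it.

(III) Formula (4.11) of [2] uses uniform convergence of $T_n$ to $T$ on a bounded set, which is justified there only under the summable alternative of (C2). Step 3 above uses $T_kz\to Tz$ at one point $z$ at a time, so neither alternative is needed.

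(IV) A recent preprint [19] announces that nonexpansive self-mappings of nonempty bounded closed convex sets in real reflexive spaces always have fixed points. This would make the last sentence of (A1) redundant. We have neither checked nor used that result.
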